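\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A One-Step Potential Proof of the High Probability Complexity of\\ Stochastic Adaptive Regularization with Cubics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scheinberg and Xie showed that stochastic adaptive regularization with cubics (SARC) computes an $\epsilon$-stationary point in $O(\epsilon^{-3/2})$ iterations, with an exponentially decaying tail. We give a short, self-contained proof. The usual counting of iterations by type is replaced by a single one-step inequality for a potential, namely the scaled optimality gap plus half the logarithmic distance of the regularization parameter from a threshold. Under the normalization of the parameters implicit in the original argument, we obtain the original constants and a better exponent. Without any such normalization the original statement can fail, and the same proof gives a corrected one. The argument also covers the second-order method and yields the bound on the regularization parameter that underlies the sample complexity.
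\end{abstract}

\section{Introduction}

Consider the problem
\[
\min_{x\in\R^d}\phi(x),
\]
where the objective need not be convex but has the following regularity.

\begin{assumption}\label{ass:phi}
The function $\phi$ is $C^2$ and satisfies $\phi\ge\phi^*$ for a constant $\phi^*$. The maps $\nabla\phi$ and $\nabla^2\phi$ are Lipschitz on $\R^d$ with constants $L$ and $L_H$.
\end{assumption}

The SARC methods of Scheinberg and Xie \cite{SX} see $\phi$ only through three oracles. Each guarantee below holds conditionally on everything computed before the call.

\medskip\noindent\textbf{Stochastic zeroth-order oracle} ($\mathsf{SZO}$). At $x$ it returns a value $f(x)$ whose error $e=|f(x)-\phi(x)|$ satisfies\footnote{In \cite{SX} the second condition is deduced from the tail bound $\P(e\ge t)\le\exp(\lambda(a-t))$, which enters the theorems only through it. We allow any $K>0$ for which \eqref{eq:szo} holds. By \cite[Section 2.7]{Ver}, a universal multiple of $\max\{1/\lambda,a/\ln 2\}$ is one such value; the second entry is printed as $\ln 2/a$ in \cite{SX}.}
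\begin{equation}\label{eq:szo}
\E[e]\le\epsilon_f,\qquad \E\big[\exp(\tau(e-\E[e]))\big]\le\exp(\tau^2K^2/2)\quad\text{for }0\le\tau\le1/K.
\end{equation}

\noindent\textbf{Stochastic first-order oracle} ($\mathsf{SFO}$). On input $(x,\mu_1,\delta_1)$ it returns a vector $g$ such that $\norm{g-\nabla\phi(x)}\le\kappa_g\mu_1$ with probability at least $1-\delta_1$.

\medskip\noindent\textbf{Stochastic second-order oracle} ($\mathsf{SSO}$). On input $(x,\mu_2,\delta_2)$ it returns a symmetric matrix $H$ such that $\norm{H-\nabla^2\phi(x)}\le\kappa_H\mu_2$, in operator norm, with probability at least $1-\delta_2$.

\medskip
The main theorem of \cite{SX} says that SARC retains the deterministic complexity $O(\epsilon^{-3/2})$ with these oracles, outside an event of exponentially small probability. Our purpose is to simplify its proof.

\medskip\noindent\textbf{Related work.}
The deterministic estimates for cubic regularization are due to Nesterov and Polyak \cite{NP} and to Cartis, Gould and Toint \cite{CGT}. Cartis and Scheinberg \cite{CS} carried them over to random models. In \cite{SX} they are adapted to the oracles above in five lemmas, and the tail bound is then obtained from the analysis of Jin, Scheinberg and Xie \cite[Section 3]{JSX24}, which builds on \cite{CS,GRVZ}. That analysis sorts iterations as true or false, successful or unsuccessful, and large or small, and compares the sizes of the classes in three counting lemmas. Counting arguments also drive the later results in \cite{SX25,BBD,DSC}.

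The shortest such count that we know, and the closest to our argument, is Xie's \cite[Proposition 1]{Xie} for a proximal method. It measures the distance of the adaptive parameter from its threshold on a logarithmic scale, as we do. It keeps the division into large and small iterations, telescopes three quantities separately, and eliminates the resulting counts with three multipliers. Potentials that add a logarithmic penalty for a step size that is too large or too small come from the drift analysis of evolution strategies; see Akimoto, Auger and Glasmachers \cite{AAG}. A potential containing a power of the step size is combined with a renewal-reward argument in \cite{BCMS}.

\medskip\noindent\textbf{Our contributions.}
We show that a potential of the kind used in \cite{AAG} obeys one inequality at every iteration of every realization of SARC, up to the stopping time (Lemma~\ref{lem:drift}). Compared with \cite{Xie}, the objective and the logarithmic distance are combined before summing. No indicator of large iterations, count of successes or choice of multipliers is then needed, and the theorem follows from a single sum. We also reduce the deterministic estimates of \cite{SX} to one lemma and its corollary. The only outside tools are Taylor's theorem and two textbook probability inequalities, stated in Section~\ref{sec:stoch}.

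The argument of \cite{JSX24} presupposes a normalization of the adaptive parameter that the statements in \cite{SX} omit. Under that normalization, and in a wider range, Theorem~\ref{thm:first} is the main theorem of \cite{SX} with the same constants and a better first exponent. Outside that range we correct two constants, and Remark~\ref{rem:needed} shows that neither correction can be dropped. In the second-order theorem we also restore a missing factor $\kappa_H^2$ in one hypothesis.

\medskip\noindent\textbf{Paper structure.}
Section~\ref{sec:first} contains the whole proof of the main theorem. Section~\ref{sec:second} adds the one estimate needed for second-order stationarity. Section~\ref{sec:sample} treats sample complexity.

\section{First-Order SARC}\label{sec:first}

Iteration $k$ works with the model
\[
m_k(x_k+y)=\phi(x_k)+y^Tg_k+\tfrac12y^TH_ky+\tfrac13\sigma_k\norm{y}^3,
\]
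whose constant term the method never needs. The trial point is $x_k^+=x_k+s_k$, where $s_k$ is any step with
\begin{gather}
s_k^Tg_k+s_k^TH_ks_k+\sigma_k\norm{s_k}^3=0,\qquad s_k^TH_ks_k+\sigma_k\norm{s_k}^3\ge0,\label{eq:step1}\\
\norm{\nabla m_k(x_k^+)}\le\eta\min\{1,\norm{s_k}\}\norm{g_k}.\label{eq:step2}
\end{gather}

\medskip\noindent\textbf{Algorithm 1} (First-order SARC \cite{SX}).
Fix $x_0$, $\gamma,\theta,\eta\in(0,1)$, $\delta_1,\delta_2\in[0,\frac12)$, $\mu\ge0$, $\epsilon_f'>0$ and $\sigma_0\ge\sigma_{\min}>0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Put $\nu_k=\mu/\sigma_k$. Obtain $g_k$ from $\mathsf{SFO}$ with input $(x_k,\nu_k,\delta_1)$ and $H_k$ from $\mathsf{SSO}$ with input $(x_k,\sqrt{\nu_k},\delta_2)$. Choose $s_k$ satisfying \eqref{eq:step1} and \eqref{eq:step2}.
\item Call $\mathsf{SZO}$ at $x_k$ and at $x_k^+$. The iteration is \emph{successful} if
\begin{equation}\label{eq:test}
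f(x_k)-f(x_k^+)+2\epsilon_f'\ge\theta\big(m_k(x_k)-m_k(x_k^+)\big).
\end{equation}
\item After a success, set $x_{k+1}=x_k^+$ and $\sigma_{k+1}=\max\{\gamma\sigma_k,\sigma_{\min}\}$. Otherwise set $x_{k+1}=x_k$ and $\sigma_{k+1}=\sigma_k/\gamma$.
\end{enumerate}

We use the constants of \cite{SX}. With $B=2\kappa_g+\kappa_H+L+L_H$, $u=\epsilon_f'-\epsilon_f$ and $\psi(z)=\frac12\min\{z^2,z\}$, they are
\[
\bar\sigma=\frac{B}{1-\theta/3},\qquad
c_1=\frac{\theta(1-\eta)^{3/2}\sigma_{\min}}{6(\bar\sigma+B)^{3/2}},\qquad
p=1-\delta_1-\delta_2-\exp(-\psi(u/K)).
\]
Note that $\bar\sigma+B=(2-\theta/3)\bar\sigma$. Throughout we take $\sigma_{\min}\le\bar\sigma$, which can always be arranged by enlarging $L$. Assumption~\ref{ass:phi} and the following conditions remain in force for the rest of the paper.

\begin{assumption}\label{ass:par}
We have $u>0$ and $p>\frac12$, and the tolerance $\epsilon>0$ satisfies $(1-\eta)\epsilon\ge(1+B/\sigma_{\min})\mu$.
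\end{assumption}

Call the parameters \emph{aligned} if $\sigma_0$ and $\sigma_{\min}$ lie in $\{\gamma^j\bar\sigma:j\in\mathbb Z\}$. In that case so does every $\sigma_k$. Our unit of progress is
\begin{equation}\label{eq:h}
h=\chi\,c_1\epsilon^{3/2},\qquad\text{where}\quad
\chi=\begin{cases}1&\text{for aligned parameters},\\ \min\{1,\sqrt\gamma\,\bar\sigma/\sigma_{\min}\}&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Deterministic Properties of Algorithm 1}

Let $e_k$ and $e_k^+$ be the errors of the two function estimates in iteration $k$, and put
\[
D_k=2\epsilon_f'+e_k+e_k^+.
\]
The two conditions in \eqref{eq:step1} give
\begin{equation}\label{eq:model}
m_k(x_k)-m_k(x_k^+)=\tfrac12s_k^TH_ks_k+\tfrac23\sigma_k\norm{s_k}^3\ge\tfrac16\sigma_k\norm{s_k}^3.
\end{equation}
By \eqref{eq:test}, every successful iteration therefore satisfies
\begin{equation}\label{eq:success}
\phi(x_{k+1})-\phi(x_k)\le D_k-\tfrac\theta6\sigma_k\norm{s_k}^3.
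\end{equation}

\begin{definition}[True iteration]\label{def:true}
Iteration $k$ is \emph{true} if
\[
\norm{g_k-\nabla\phi(x_k)}\le\kappa_g\nu_k,\qquad
\norm{H_k-\nabla^2\phi(x_k)}\le\kappa_H\sqrt{\nu_k},\qquad
e_k+e_k^+\le2\epsilon_f'.
\]
We write $I_k$ for the indicator of this event.
\end{definition}

\begin{lemma}[Step length and acceptance on true iterations]\label{lem:taylor}
Let iteration $k$ be true.
\begin{itemize}
\item[(a)] If $\norm{\nabla\phi(x_k^+)}>\epsilon$, then $\norm{s_k}^2>(1-\eta)\epsilon/(\sigma_k+B)\ge\nu_k$.
\item[(b)] If $\norm{s_k}^2\ge\nu_k$ and $\sigma_k\ge\bar\sigma$, then the iteration is successful.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r=\norm{s_k}$ and $w=\max\{r,\sqrt{\nu_k}\}$.

(a) We have $\nabla m_k(x_k^+)=g_k+H_ks_k+\sigma_krs_k$ and $\norm{g_k}\le\norm{\nabla\phi(x_k^+)}+Lr+\kappa_gw^2$. Taylor's theorem and \eqref{eq:step2} thus give, respectively,
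\begin{align*}
\norm{\nabla\phi(x_k^+)-\nabla m_k(x_k^+)}&\le(\kappa_g+\kappa_H+\tfrac12L_H+\sigma_k)w^2,\\
\norm{\nabla m_k(x_k^+)}&\le\eta\norm{\nabla\phi(x_k^+)}+(L+\kappa_g)w^2.
\end{align*}
Adding them yields $(1-\eta)\epsilon<(\sigma_k+B)w^2$. On the other hand, $(\sigma_k+B)\nu_k\le(1+B/\sigma_{\min})\mu\le(1-\eta)\epsilon$. Hence $w=r$, and (a) follows.

(b) Taylor's theorem, $\nu_k\le r^2$ and $B\le(1-\theta/3)\sigma_k$ give
\[
\phi(x_k^+)-m_k(x_k^+)\le\Big(\kappa_g+\frac{\kappa_H}2+\frac{L_H}6-\frac{\sigma_k}3\Big)r^3
\le\Big(\frac B2-\frac{\sigma_k}3\Big)r^3\le\frac{1-\theta}6\,\sigma_kr^3.
\]
With \eqref{eq:model} this shows that $\phi(x_k)-\phi(x_k^+)\ge\theta(m_k(x_k)-m_k(x_k^+))$. Since $e_k+e_k^+\le2\epsilon_f'$, the test \eqref{eq:test} is passed.
\end{proof}

\begin{corollary}[Success for large $\sigma_k$, progress for small $\sigma_k$]\label{cor:two}
If iteration $k$ is true and $\norm{\nabla\phi(x_k^+)}>\epsilon$, then
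\begin{equation}\label{eq:two}
\sigma_k\ge\bar\sigma\ \Longrightarrow\ \text{$k$ is successful},\qquad\quad
\sigma_k<\bar\sigma/\gamma\ \Longrightarrow\ \tfrac\theta6\sigma_k\norm{s_k}^3\ge h.
\end{equation}
\end{corollary}

\begin{proof}
The first implication combines (a) and (b). For the second, (a) gives
\[
\frac{\frac\theta6\sigma_k\norm{s_k}^3}{c_1\epsilon^{3/2}}\ge\frac{\sigma_k}{\sigma_{\min}}\Big(\frac{\bar\sigma+B}{\sigma_k+B}\Big)^{3/2}
\ge\frac{\sigma_k}{\sigma_{\min}}\min\Big\{1,\frac{\bar\sigma}{\sigma_k}\Big\}^{3/2}.
\]
The right side is at least $1$ if $\sigma_k\le\bar\sigma$. It is at least $\sqrt\gamma\,\bar\sigma/\sigma_{\min}$ if $\bar\sigma<\sigma_k<\bar\sigma/\gamma$, a case that aligned parameters exclude.
\end{proof}

\subsection{Stochastic Properties of Algorithm 1}\label{sec:stoch}

Let $\F_k$ be generated by all quantities computed in iterations $0,\dots,k$, with $\F_{-1}$ trivial. We use two standard facts. Hoeffding's lemma \cite{Hoe} states that if $Y$ takes values in an interval of length one and $\E[Y]\le0$, then $\E[\exp(\tau Y)]\le\exp(\tau^2/8)$ for $\tau\ge0$. Ville's inequality \cite{Vil} states that a nonnegative supermartingale started at $1$ ever reaches $b>0$ with probability at most $1/b$.

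\begin{lemma}[Concentration of the oracle errors]\label{lem:conc}
We have $\P(I_k=1\mid\F_{k-1})\ge p$ for all $k$. Moreover, for $\hat p\in[\frac12,p]$ and $s,t\ge0$,
\begin{align}
\P\Big(\sum_{k<n}I_k\le n\hat p\ \text{ for some }n\ge t\Big)&\le\exp\big(-2(p-\hat p)^2t\big),\label{eq:concI}\\
\P\Big(\sum_{k<n}D_k\ge n(4\epsilon_f'+s)\ \text{ for some }n\ge t\Big)&\le\exp\Big(-\psi\Big(\frac{s}{2K}\Big)t\Big).\label{eq:concD}
\end{align}
\end{lemma}

\begin{proof}
All three claims come from the usual Chernoff computation. Suppose $(Y_k)$ is adapted and $\E[\exp(\tau Y_k)\mid\F_{k-1}]\le\exp(\tau^2v^2/2)$ for $0\le\tau\le1/v$. Given $z\ge0$, the choice $\tau=\min\{z/v^2,1/v\}$ gives
\[
\E\big[\exp\big(\tau(Y_k-z)+\psi(z/v)\big)\mid\F_{k-1}\big]\le1.
\]
Markov's inequality for one such factor, and Ville's inequality for their running product, yield
\[
\P(Y_k\ge z\mid\F_{k-1})\le\exp(-\psi(z/v)),\qquad
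\P\Big(\sum_{k<n}Y_k\ge nz\text{ for some }n\ge t\Big)\le\exp(-\psi(z/v)t).
\]
By \eqref{eq:szo} and convexity of the exponential, $Y_k=\frac12(e_k+e_k^+)-\epsilon_f$ qualifies with $v=K$. Taking $z=u$, a union bound over the three conditions of Definition~\ref{def:true} proves the first claim. Taking $z=s/2$ proves \eqref{eq:concD}, because $D_k\le4\epsilon_f'+2Y_k$. By the first claim and Hoeffding's lemma, $Y_k=p-I_k$ qualifies with $v=\frac12$. Taking $z=p-\hat p\le\frac12$ proves \eqref{eq:concI}.
\end{proof}

\begin{definition}[First-order stopping time]
Let $T_\epsilon=1+\min\{k:\norm{\nabla\phi(x_k^+)}\le\epsilon\}$, with $\min\emptyset=\infty$.
\end{definition}

\begin{definition}[Level and potential]
The \emph{level} and the \emph{potential} at iteration $k$ are
\[
\ell_k=\Big\lfloor\log_{1/\gamma}\frac{\sigma_k}{\bar\sigma}\Big\rfloor,\qquad\qquad
\Phi_k=\frac{\phi(x_k)-\phi^*}{h}+\frac{|\ell_k|}2\ \ge0.
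\]
\end{definition}

If $\ell_{\min}\le0$ denotes the level of $\sigma_{\min}$, the update rule implies
\begin{equation}\label{eq:level}
\ell_{k+1}=\max\{\ell_k-1,\ell_{\min}\}\ \text{ after a success},\qquad \ell_{k+1}=\ell_k+1\ \text{ otherwise}.
\end{equation}
The next lemma replaces all of the counting. Its content is that a true iteration either moves the level toward zero or earns a unit of progress.

\begin{lemma}[One-step change of the potential]\label{lem:drift}
In every realization and for every $k<T_\epsilon-1$,
\[
\Phi_k-\Phi_{k+1}\ge I_k-\frac12-\frac{D_k}h.
\]
\end{lemma}

\begin{proof}
In any iteration $\phi$ rises by at most $D_k$, by \eqref{eq:success}, and $|\ell_k|$ rises by at most $1$. This proves the claim if $I_k=0$.

Let $I_k=1$. The claim again follows if $|\ell_{k+1}|=|\ell_k|-1$. By \eqref{eq:level}, this happens if the iteration is successful with $\ell_k>0$. It also happens if the iteration is unsuccessful, since then $\ell_k<0$ by \eqref{eq:two}. There remains a success with $\ell_k\le0$, that is, with $\sigma_k<\bar\sigma/\gamma$. Then $\phi(x_k)-\phi(x_{k+1})\ge h-D_k$ by \eqref{eq:success} and \eqref{eq:two}, so $\Phi_k-\Phi_{k+1}\ge1-D_k/h-\frac12$.
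\end{proof}

\subsection{First-Order Iteration Complexity with High Probability and in Expectation}

\begin{theorem}\label{thm:first}
Run Algorithm 1 under Assumptions~\ref{ass:phi} and~\ref{ass:par}. Let $h$ be as in \eqref{eq:h} and put
\[
R=\frac{\phi(x_0)-\phi^*}{h}+\frac12\Big|\log_{1/\gamma}\frac{\bar\sigma}{\sigma_0}\Big|.
\]
For every $s\ge0$, every $\hat p\in\big(\frac12+\frac{4\epsilon_f'+s}h,\,p\big)$ and every integer $t\ge R\big/\big(\hat p-\frac12-\frac{4\epsilon_f'+s}h\big)$,
\[
\P(T_\epsilon\le t+1)\ge1-\exp\big(-2(p-\hat p)^2t\big)-\exp\Big(-\min\Big\{\frac{s^2t}{8K^2},\frac{st}{4K}\Big\}\Big).
\]
\end{theorem}

\begin{proof}
First, $\Phi_0-\Phi_n\le R$ for some $n\in\{t,t+1\}$. If the parameters are aligned or $\sigma_0\ge\bar\sigma$, this is clear because $\Phi_0\le R$. Otherwise $\Phi_0\le R+\frac12$ and $\ell_{\min}<0$. By \eqref{eq:level} the level then cannot be zero twice in a row, so one of $\Phi_t,\Phi_{t+1}$ is at least $\frac12$.

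Now suppose that $T_\epsilon>t+1$. Summing Lemma~\ref{lem:drift} over $k<n$ gives
\[
\sum_{k<n}\Big(I_k-\frac12-\frac{D_k}h\Big)\le R\le n\Big(\hat p-\frac12-\frac{4\epsilon_f'+s}h\Big).
\]
Hence $\sum_{k<n}I_k\le n\hat p$ or $\sum_{k<n}D_k\ge n(4\epsilon_f'+s)$. The theorem follows from \eqref{eq:concI} and \eqref{eq:concD}.
\end{proof}

\begin{remark}\label{rem:compare}\leavevmode
\begin{enumerate}
\item The theorem of \cite[Section 2.3]{SX} has $c_1\epsilon^{3/2}$ in place of $h$, the positive part of the logarithm in place of its absolute value, and $(p-\hat p)^2t/(2p^2)$ as its first exponent. Since $1/(2p^2)<2$, Theorem~\ref{thm:first} implies it whenever $\sigma_0\le\bar\sigma$ and $\chi=1$. The further lower bound on $\epsilon$ in terms of $\epsilon_f'$ assumed there says exactly that the interval for $\hat p$ is then nonempty at $s=0$.

\item This range contains the normalization behind the original proof. The argument of \cite[Section 3]{JSX24} assumes, in our notation, that $\sigma_0\le\bar\sigma$ and that no update jumps across $\bar\sigma$, which is what alignment ensures. The grid is explicit in \cite[Section 3.1]{JSX25}. For aligned parameters $t$ need not be an integer: take $n=\lfloor t\rfloor+1$ in the proof. Without alignment we still have $\chi=1$ if $\sigma_{\min}\le\sqrt\gamma\,\bar\sigma$, and $\chi\ge\sqrt\gamma$ always.

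\item If $\Delta=p-\frac12-4\epsilon_f'/h>0$, then $\E[T_\epsilon]\le(R+1)/\Delta$. Indeed, $V_k=I_k-\frac12-D_k/h$ is at most $\frac12$, so Lemma~\ref{lem:drift} gives $\sum_{k<\min\{n,T_\epsilon\}}V_k\le\Phi_0+\frac12\le R+1$. Since $\{k<T_\epsilon\}\in\F_{k-1}$ and $\E[V_k\mid\F_{k-1}]\ge\Delta$, taking expectations gives $\Delta\,\E[\min\{n,T_\epsilon\}]\le R+1$. Now let $n\to\infty$.
\end{enumerate}
\end{remark}

\begin{remark}[Both corrections are needed in general]\label{rem:needed}
Take $\phi(x)=\sqrt{1+x^2}$ on $\R$, $x_0=2$ and $\epsilon=\frac12$, with exact oracles and exact model minimizers. The hypotheses of \cite{SX} involve neither $\gamma$ nor $\sigma_0$, and they hold for suitably small $\mu,\epsilon_f',\epsilon_f,K,\delta_1,\delta_2$. The run is deterministic and cannot stop before a trial point enters $(-1,1)$. Since $|\phi'|<1$ and $\phi''>0$, \eqref{eq:step1} gives $|s_k|\le\sigma_k^{-1/2}$.
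\begin{enumerate}
\item Let $\sigma_0\to\infty$. As $\sigma_k\ge\gamma^k\sigma_0$, we get $T_\epsilon\to\infty$. The bound printed in \cite{SX} is the same for all $\sigma_0\ge\bar\sigma$, so it fails. Thus the absolute value in $R$ cannot be replaced by a positive part.
\item Fix a small $\sigma_0=\sigma_{\min}$ and let $\gamma\to0$. If $x_k\in[\frac32,\frac52]$ and $\sigma_k=\sigma_0$, the trial point is close to the Newton point $-x_k^3$ and is rejected. Every other value of $\sigma_k$ is at least $\sigma_0/\gamma$. Hence $T_\epsilon\ge\frac12\sqrt{\sigma_0/\gamma}$, while the printed $R$ stays bounded. Thus $\chi$ cannot be replaced by $1$.
\end{enumerate}
\end{remark}

\section{Second-Order SARC}\label{sec:second}

\noindent\textbf{Algorithm 2} (Second-order SARC \cite{SX}).
Fix also $\eta_2\in(0,1)$. Run Algorithm 1 with $\nu_k=\min\{\mu/\sigma_k,\mu/\sigma_k^2\}$, and require in addition that\footnote{As in \cite{SX}, we analyze runs in which such steps are supplied. A global minimizer of $m_k$ satisfies $H_k+\sigma_k\norm{s_k}I\succeq0$ \cite{CGT}, so it qualifies whenever $\eta_2\le\frac12$.}
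\begin{equation}\label{eq:step3}
\sigma_k\norm{s_k}\ge-2\eta_2\lambda_{\min}(H_k).
\end{equation}

\begin{definition}[Second-order stopping time]
Let
\[
T_{\epsilon,\sqrt\epsilon}=1+\min\big\{k:\norm{\nabla\phi(x_k^+)}\le\epsilon\text{ and }\lambda_{\min}(\nabla^2\phi(x_k^+))\ge-\sqrt\epsilon\big\}.
\]
\end{definition}

\begin{assumption}\label{ass:par2}
The tolerance also satisfies $\epsilon\ge\mu\max\big\{4\kappa_H^2/\sigma_{\min}^2,\ (1/\eta_2+2L_H/\bar\sigma)^2\big\}$.
\end{assumption}

True iterations are defined as before, with the new $\nu_k$. Lemmas~\ref{lem:taylor} and~\ref{lem:conc} and Corollary~\ref{cor:two} remain valid, since the value of $\nu_k$ entered only through $\nu_k\le\mu/\sigma_k$. The unit of progress becomes
\[
h_2=\chi_2c_2\epsilon^{3/2},\qquad c_2=\min\Big\{c_1,\frac{\theta\sigma_{\min}}{6(\bar\sigma/\eta_2+2L_H)^3}\Big\},
\]
where $\chi_2=1$ for aligned parameters and $\chi_2=\min\{1,\gamma^2\bar\sigma/\sigma_{\min}\}$ otherwise.

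\begin{lemma}[Success and progress for second-order SARC]\label{lem:second}
Under Assumption~\ref{ass:par2}, every true iteration $k<T_{\epsilon,\sqrt\epsilon}-1$ of Algorithm 2 satisfies \eqref{eq:two} with $h_2$ in place of $h$.
\end{lemma}

\begin{proof}
If $\norm{\nabla\phi(x_k^+)}>\epsilon$, use Corollary~\ref{cor:two} and $h_2\le h$. Otherwise \eqref{eq:step3} and $\kappa_H\sqrt{\nu_k}\le\kappa_H\sqrt\mu/\sigma_{\min}\le\sqrt\epsilon/2$ give
\[
\sqrt\epsilon<-\lambda_{\min}(\nabla^2\phi(x_k^+))\le-\lambda_{\min}(H_k)+L_H\norm{s_k}+\kappa_H\sqrt{\nu_k}
\le\Big(\frac{\sigma_k}{2\eta_2}+L_H\Big)\norm{s_k}+\frac{\sqrt\epsilon}2.
\]
Therefore
\[
\norm{s_k}\ge\frac{\sqrt\epsilon}{\sigma_k/\eta_2+2L_H}\ge\frac{\sqrt\epsilon}{\bar\sigma/\eta_2+2L_H}\min\Big\{1,\frac{\bar\sigma}{\sigma_k}\Big\}.
\]
If $\sigma_k\ge\bar\sigma$, the right side is at least $\sqrt\mu/\sigma_k\ge\sqrt{\nu_k}$ by Assumption~\ref{ass:par2}, and Lemma~\ref{lem:taylor}(b) gives success. If $\sigma_k<\bar\sigma/\gamma$, the same two cases as in Corollary~\ref{cor:two} give
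\[
\tfrac\theta6\sigma_k\norm{s_k}^3\ge c_2\epsilon^{3/2}\frac{\sigma_k}{\sigma_{\min}}\min\Big\{1,\frac{\bar\sigma}{\sigma_k}\Big\}^3\ge h_2.\qedhere
\]
\end{proof}

\subsection{Second-Order Iteration Complexity with High Probability and in Expectation}

\begin{theorem}\label{thm:second}
Run Algorithm 2 under Assumptions~\ref{ass:phi}--\ref{ass:par2}. Then Theorem~\ref{thm:first} and the expectation bound of Remark~\ref{rem:compare} hold with $T_{\epsilon,\sqrt\epsilon}$ in place of $T_\epsilon$ and $h_2$ in place of $h$ throughout.
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:drift} uses only \eqref{eq:success}, \eqref{eq:two} and \eqref{eq:level}, so by Lemma~\ref{lem:second} it applies with these replacements. The rest of the argument is unchanged.
\end{proof}

\begin{remark}
When $\sigma_0\le\bar\sigma$ and $\chi_2=1$, and in particular under the original normalization, this gives the bound of \cite[Section 3.1]{SX}. The hypothesis there has $4/\sigma_{\min}^2$ in place of $4\kappa_H^2/\sigma_{\min}^2$, so it implies ours if $\kappa_H\le1$. For large $\kappa_H$ it is insufficient. Take $\phi(x)=\cos x$, $x_0=0$, $\epsilon=\frac14$ and $\sigma_0=\sigma_{\min}=1$, with exact function values. The printed hypothesis allows $\mu$ of order $1/\kappa_H$, and hence $\kappa_H\sqrt\mu\ge1$. The oracles may then always return $g_k=0$ and $H_k=0$, and the zero step is accepted forever at a point where $\phi''=-1$.
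\end{remark}

\section{Sample Complexity}\label{sec:sample}

Consider either algorithm under its assumptions, and let $T$ be its stopping time. Suppose that an iteration with parameter $\sigma$ uses at most $\mathrm{oc}(\sigma)$ samples, where $\mathrm{oc}$ is nondecreasing. Let $\mathrm{TOC}$ be the number of samples used in the first $T$ iterations. To bound it we need an upper bound on $\sigma_k$. In \cite{SX} this is taken from \cite{JSX25}, where it is proved by coupling with a reflected random walk and using the spectral decomposition of the walk. The classical gambler's-ruin supermartingale suffices.

\begin{theorem}\label{thm:sample}
Let $\sigma_0\le\bar\sigma$, $q=1-p$, $\omega>0$ and $\beta\in(0,\frac12)$, and let $n\ge2$ be an integer. Suppose that
\[
\gamma\ge\max\Big\{\frac12,\Big(\frac1{2q}\Big)^{\frac{\log(2\beta)}{(1+\omega)\log n}}\Big\}.
\]
Then $\mathrm{TOC}\le(n+1)\,\mathrm{oc}(\bar\sigma/\beta)$ with probability at least $1-\P(T>n+1)-n^{-\omega}$.
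\end{theorem}

\begin{proof}
Let $N=\lceil(1+\omega)\log n/\log(1/(2q))\rceil$. The condition on $\gamma$ gives $\gamma^N\ge\frac12\cdot2\beta=\beta$, so $\ell_k<N$ implies $\sigma_k<\bar\sigma/\beta$. It is therefore enough to bound the probability that $\ell_k\ge N$ for some $k\le\min\{n,T-1\}$.

Given such a $k$, let $j<k$ be the last index with $\ell_j\le0$. Then $\ell_j=0$ and iteration $j$ is unsuccessful, so $I_j=0$ by \eqref{eq:two}. Each true iteration strictly between $j$ and $k$ lowers the level by one. Hence $\sum_{i=j}^{k-1}(1-2I_i)\ge N$.

By Lemma~\ref{lem:conc}, $\E[(p/q)^{1-2I_i}\mid\F_{i-1}]\le p\cdot\frac qp+q\cdot\frac pq=1$. For each fixed $j$, Ville's inequality shows that the sum above ever reaches $N$ with probability at most $(q/p)^N\le(2q)^N\le n^{-1-\omega}$. A union bound over $j<n$ finishes the proof.
\end{proof}

\begin{remark}
For expectation minimization, let $v_f^2,v_g^2,v_h^2$ bound the variances of the sampled values, gradients and Hessians. The minibatch sizes prescribed in \cite[Section 4.1]{SX} amount to $\mathrm{oc}(\bar\sigma/\beta)=O(v_f^2\epsilon^{-3}+v_g^2\epsilon^{-2}+v_h^2\epsilon^{-1})$. With those sizes, and with $n=O(\epsilon^{-3/2}+\log_{1/\gamma}(\bar\sigma/\sigma_0))$ taken from Theorem~\ref{thm:first} or~\ref{thm:second}, Theorem~\ref{thm:sample} gives the total sample complexity stated there.
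\end{remark}

\end{document}
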